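\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Derivative-Free Trust-Region Optimization in an Unknown Metric\\
with Multilevel Quadratic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
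\maketitle

\begin{abstract}
For objectives with a bounded Lipschitz Hessian, the metric-aware trust-region
method of Hu, Xie, Yuan, and Zhang reaches an \(\varepsilon\)-stationary point in
\(\cO(n^2\varepsilon^{-2})\) function evaluations. Finite-difference versions of
recent lazy Newton methods need \(\cO(n^2+n^{4/3}\varepsilon^{-3/2})\). Neither
bound improves when the objective is anisotropic. We prove a bound that does.
Suppose that \(\norm{\nabla^2f(x)-\nabla^2f(y)}\le\norm{A(x-y)}\) for an unknown
matrix \(A\), as is true of every Lipschitz Hessian. We give a deterministic method
that uses \(\cO(W\varepsilon^{-3/2})\) evaluations plus a term independent of
\(\varepsilon\). The factor \(W\) is an explicit function of the singular values of
\(A\) and is always \(\cO(n^{4/3})\). If the singular values decay like
\(i^{-\beta}\), then \(W=\cO(n^{(4-\beta)/3})\) for \(\beta\le1\),
\(W=\cO(n^{(3-\beta)/2})\) for \(1\le\beta<3\), and \(W=\cO(1)\) for \(\beta>3\).
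In the last case the total is \(\cO(\varepsilon^{-3/2}+n^2\log^3n)\). The rank,
trace, and norm of the Hessian are unrestricted. The method learns nested subspaces
from its rejected steps and resamples each block of a quadratic model at its own rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A model-based method for derivative-free optimization pays for its models in
function values. In \(n\) variables, a full quadratic model costs order \(n^2\)
values, and a gradient alone costs order \(n\). Hu, Xie, Yuan, and Zhang \cite{MATRO}
proposed MATRO, which shapes its trust regions with the fitted Hessian. Their main
theorem \cite[Theorem~4.8]{MATRO} bounds its evaluation count by
\(\cO(n^2\varepsilon^{-2})\) when the Hessian of \(f\) is bounded and Lipschitz.
The method is designed for anisotropic objectives, but the bound gains nothing from
anisotropy.

Better isotropic bounds are known. Let \(L\) be a Lipschitz constant of the Hessian,
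let \(f_\star\) be a lower bound on \(f\), and put
\begin{equation}
  K=L^{1/2}\bigl(f(x_0)-f_\star\bigr)\varepsilon^{-3/2}.
  \label{eq:K}
\end{equation}
Cubic regularization finds a point with \(\norm{\nabla f}\le\varepsilon\) in
\(\cO(1+K)\) steps \cite{NP}. Accelerated lazy Newton methods need
\(\cO(n+n^{1/3}K)\) gradients \cite{CLLZ}, which become
\begin{equation}
  \cO(n^2+n^{4/3}K)
  \label{eq:known}
\end{equation}
function values under finite differencing. To our knowledge, \eqref{eq:known} is the
best available bound in terms of \(n\) and \(K\), and we take it as the benchmark.

A quadratic model goes out of date only because curvature changes. We therefore
measure the anisotropy of that change, through a matrix \(A\in\R^{n\times n}\) with
\begin{equation}
  \norm{\nabla^2f(x)-\nabla^2f(y)}\le\norm{A(x-y)},
  \qquad \norm{A}\le L .
  \label{eq:metric-lip}
\end{equation}
The right side is the distance in the possibly singular metric \(A^\top A\). The
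choice \(A=LI\) is always admissible, so \eqref{eq:metric-lip} does not shrink the
problem class. Write the singular values of \(A\) as
\(L\sigma_1\ge\dots\ge L\sigma_n\), with \(\sigma_i\in[0,1]\).

Regularized data fitting gives a basic example. Let
\begin{equation}
  f(x)=\tfrac12x^\top H_0x+\psi(Cx),
  \label{eq:example}
\end{equation}
where \(\psi\) has an \(L_\psi\)-Lipschitz Hessian. Then \eqref{eq:metric-lip} holds
with \(A=L_\psi\norm{C}^2(C^\top C)^{1/2}\) and \(L=L_\psi\norm{C}^3\). The
\(\sigma_i\) are the normalized singular values of \(C\), and they decay when \(C\)
discretizes a smoothing operator. The matrix \(H_0\) does not affect them. It may be
unknown, dense, of full rank, and arbitrarily ill conditioned.

To state the result, put \(D_\alpha=1+\sum_{i=1}^n\sigma_i^\alpha\) and
\(W=\min\{W_1,W_2,W_3\}\), where
\begin{equation}
\begin{gathered}
  W_1=D_{1/3}^{3/2},\qquad W_2=(nD_{1/2})^{2/3},\\
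  W_3=\log^3n\cdot\min_{1\le k\le n}
  \Bigl\{k^{4/3}+\Bigl(\sum_{i>k}\sigma_i^{1/3}\Bigr)^{3/2}\Bigr\}.
\end{gathered}
  \label{eq:W}
\end{equation}
Theorem~\ref{thm:main} shows that a deterministic method, given \(L\) but not \(A\),
finds an \(\varepsilon\)-stationary point with
\begin{equation}
  \cO\bigl(WK+n^2W^{1/4}\log n+n^2\log^3n\bigr)
  \label{eq:main}
\end{equation}
function values. Table~\ref{tab:profiles} evaluates \(W\). For every polynomial decay
rate, \eqref{eq:main} is smaller than \eqref{eq:known} by a power of \(n\) once
\(K\ge n\). When all \(\sigma_i\) equal one, the leading term matches that of
\eqref{eq:known} and does not improve it. A simple variant attains the smaller of
\eqref{eq:known} and \eqref{eq:main} in every regime.

\begin{table}[t]
\centering
\caption{The coefficient \(W\) of \(K\) in \eqref{eq:main}. The coefficient in
\eqref{eq:known} is \(n^{4/3}\) in every row. Constants may depend on \(\beta\).}
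\label{tab:profiles}
\begin{tabular}{@{}ll@{}}
\toprule
Singular values & Coefficient \(W\)\\
\midrule
arbitrary & \(\cO(n^{4/3})\)\\
\(\sigma_i\le i^{-\beta}\), \(0<\beta\le1\) & \(\cO(n^{(4-\beta)/3})\)\\
\(\sigma_i\le i^{-\beta}\), \(1\le\beta<3\) & \(\cO(n^{(3-\beta)/2})\)\\
\(\sigma_i\le i^{-\beta}\), \(\beta>3\) & \(\cO(1)\)\\
\(\sigma_i=0\) for \(i>k\ge1\) & \(\cO(\min\{k^{3/2},\,k^{4/3}\log^3n\})\)\\
\bottomrule
\end{tabular}
\end{table}

The argument has three parts. Section~\ref{sec:framework} splits a quadratic model
along nested subspaces and shows that an accurate model yields decrease or
stationarity. Section~\ref{sec:subspaces} shows that any other outcome exposes a
direction missing from one of the subspaces, and bounds the number of such directions
by the singular values of \(A\). Section~\ref{sec:complexity} counts evaluations.

\subsection{Related work}

Finite-difference cubic regularization attains the order \(\varepsilon^{-3/2}\) with
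a factor \(n^2\) \cite{CGT}. Reusing Hessians \cite{DCJ} lowers the factor to
\(n^{3/2}\) \cite{DG}; see also \cite{ZSS}. The gradient bound behind
\eqref{eq:known} is due, up to logarithms, to Adil, Bullins, Sidford, and Zhang
\cite{ABSZ}. Chen, Liu, Luo, and Zhang \cite{CLLZ} removed the logarithms, and
Mokhtari and Patitucci \cite{MP} obtained the same exponents with a quasi-Newton
method. These methods work with full gradients or full local models, so their
function-value bounds have a coefficient of at least \(n\).

The inner iteration in Section~\ref{subsec:sweep} is not new. It is an inexact
variant of the NALEN iteration of \cite{CLLZ}, which builds on the
online-to-nonconvex conversion of \cite{CMO,JMP} and on optimistic online learning
\cite{RS}. We prove the version we need. The contribution here is the multilevel model
that supplies its derivatives, the procedure that learns the levels, and the
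resulting bound.

Other work reduces the dependence on \(n\) by restricting the Hessian itself. Yue,
Yang, Fang, and Lin \cite{YYFL} exploit decay of its eigenvalues. Peng, Tang, and Jia
\cite{PTJ} assume a small curvature trace, and their deterministic method enlarges a
search subspace when progress stalls. Functions that are constant along a large
subspace are treated in \cite{CST,CLMO}. Such hypotheses fail for \eqref{eq:example}
with a general \(H_0\). Our steps move in the whole space, and the subspaces only
determine what is resampled.

Two further ideas are borrowed. Extracting a certificate from a failed progress test
follows \cite{CDHS}. Bounding a greedily built subspace by comparing volumes comes
from the analysis of reduced bases \cite{BCDDPW,DPW}.

\subsection{Notation}

We write \(\norm{\cdot}\) for the Euclidean and spectral norms and
\(H(x)=\nabla^2f(x)\). Logarithms are to base two, \(\log^+t=\log\max\{t,1\}\), and
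\(n\ge2\). Function values and arithmetic are exact. Constants in \(\cO(\cdot)\) are
absolute unless stated otherwise. Throughout,
\begin{equation}
  J=\lceil\log n\rceil,\qquad \zeta=16^{-J}/100 .
  \label{eq:J}
\end{equation}

\section{Multilevel Trust-Region Framework}
\label{sec:framework}

This section describes the model and the steps for given subspaces and sampling radii.
The choice of these objects is deferred to Section~\ref{sec:subspaces}.

\subsection{Scaling and Hessian variation}

\begin{assumption}[Metric Lipschitz condition]
\label{asmp:main}
The function \(f:\R^n\to\R\) is twice continuously differentiable, is bounded below by
\(f_\star\), and satisfies \eqref{eq:metric-lip} for all \(x,y\), where \(L>0\).
\end{assumption}

Put \(\varepsilon_0=\varepsilon/160\) and \(r=(\varepsilon_0/L)^{1/2}\). The function
\(x\mapsto f(x_0+rx)/(\varepsilon_0r)\) has gradient
\(\nabla f(x_0+rx)/\varepsilon_0\) and satisfies \eqref{eq:metric-lip} with the matrix
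\(A/L\). In Sections~\ref{sec:framework} and~\ref{sec:subspaces}, \(f\) and \(A\)
denote these scaled objects. Thus \(A\) has singular values \(\sigma_i\le1\), the
Hessian is \(1\)-Lipschitz, the starting point is \(0\), and
\begin{equation}
  f(0)-\inf f\le160^{3/2}K .
  \label{eq:gap}
\end{equation}
The goal is a point with \(\norm{\nabla f}\le160\).

Condition \eqref{eq:metric-lip} restricts the displacements that change the Hessian.
By symmetry, it also confines the change itself to the ellipsoid
\(\cE=\{A^\top b:\norm{b}\le1\}\).

\begin{lemma}[Range of Hessian variation]
\label{lem:range}
For all \(x,y,u\in\R^n\),
\[
  (H(x)-H(y))u\in\norm{x-y}\norm{u}\,\cE,
  \qquad
  \nabla f(x)-\nabla f(y)-H(x)(x-y)\in\tfrac12\norm{x-y}^2\cE .
\]
\end{lemma}

\begin{proof}
Let \(\delta_uf(y)=f(y+u)-f(y)\). These difference operators commute. With \(d=x-y\),
\[
  \delta_v\delta_u\delta_df(y)
  =\int_0^1\!\!\int_0^1u^\top\bigl[H(y+v+su+td)-H(y+su+td)\bigr]d\;ds\,dt ,
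\]
which is at most \(\norm{Av}\norm{u}\norm{d}\) in absolute value. Replace \(u,v\) by
\(\lambda u,\lambda v\), divide by \(\lambda^2\), and let \(\lambda\downarrow0\). Since
\(\delta_df\) is twice continuously differentiable, we obtain
\(|v^\top(H(x)-H(y))u|\le\norm{Av}\norm{u}\norm{d}\). The support function of the
compact convex set \(\cE\) is \(v\mapsto\norm{Av}\), so the first inclusion follows.
The vector in the second inclusion equals \(\int_0^1(H(x-td)-H(x))d\,dt\), and the
first inclusion applies to the integrand.
\end{proof}

\subsection{Models on nested subspaces}

Let \(h=\zeta/n\). For \(\norm{u},\norm{v}\le1\), Taylor's theorem gives
\[
  \Bigl|\frac{f(x+hu)-f(x-hu)}{2h}-\ip{\nabla f(x)}{u}\Bigr|\le\frac{h^2}{6},
  \qquad
  \Bigl|\frac{\delta_{hu}\delta_{hv}f(x)}{h^2}-v^\top H(x)u\Bigr|\le h .
\]
Let \(\Pi\) be an orthogonal projector of rank \(k\). Applying these quotients in an
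orthonormal basis of its range estimates \(\Pi\nabla f(x)\) with \(2k\) evaluations.
It also gives a symmetric estimate of \(\Pi H(x)\Pi\) with \(\cO(k^2)\) evaluations.
In the same way, \(\cO(n)\) evaluations give estimates
\[
  G(x)\approx\nabla f(x),\qquad Y(x;u)\approx H(x)u\quad(\norm{u}\le1).
\]
Each of these four estimates has error at most \(nh=\zeta\) in norm.

The method maintains subspaces
\[
  \{0\}=U_{-1}\subseteq U_0\subseteq\dots\subseteq U_J=\R^n .
\]
Let \(n_j=\dim U_j\), let \(\Pi_j\) be the orthogonal projector onto \(U_j\), and let
\(Q_j=\Pi_j-\Pi_{j-1}\). For a symmetric matrix \(E\), define
\begin{equation}
  \cL_j(E)=\Pi_jE\Pi_j-\Pi_{j-1}E\Pi_{j-1}=Q_jE\Pi_j+\Pi_{j-1}EQ_j .
  \label{eq:Lj}
\end{equation}
Then \(\sum_{j=0}^J\cL_j(E)=E\) and \(\norm{\cL_j(E)}\le2\norm{E}\).

Each \emph{level} \(j\in\{0,\dots,J\}\) stores two anchor points \(y_j\) and \(c_j\),
an estimate \(B_j\) of \(\Pi_jH(y_j)\Pi_j\), and an estimate \(\gamma_j\) of
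\(Q_j\nabla f(c_j)\). The model Hessian and the gradient predictor are
\begin{equation}
  B=\sum_{j=0}^J\cL_j(B_j),
  \qquad
  \widehat g(p)=\sum_{j=0}^J\bigl(\gamma_j+Q_jB(p-c_j)\bigr).
  \label{eq:model}
\end{equation}
Level \(j\) also has a Hessian radius \(R_j>0\) and a gradient radius \(\tau_j\ge0\).
A \emph{model call} at \(p\) first sets \(c_j=p\) and recomputes \(\gamma_j\) for every
\(j\) with \(\norm{p-c_j}>\tau_j\). It then returns \(\widehat g(p)\). A call that
moves no anchor uses no evaluations.

\subsection{A sweep of trust-region steps}
\label{subsec:sweep}

A \emph{sweep} of length \(T\ge1\) from \(x\) keeps \(B\) fixed. It starts with
\(\xi_0=x\) and \(z_0=0\), and performs the following steps for \(t=1,\dots,T\).
\begin{enumerate}[label=\textbf{(S\arabic*)}]
\item Set \(p_t=\xi_{t-1}+z_{t-1}/(2T)\). Let \(b_t\) be the result of a model call
at \(p_t\).
\item Let \(v_t\) solve the trust-region subproblem
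\[
  \min_{\norm{v}\le1}\ \ip{b_t}{v}+\frac1{4T}(v-z_{t-1})^\top B(v-z_{t-1})
  +\frac T2\norm{v-z_{t-1}}^2 .
\]
\item Set \(q_t=\xi_{t-1}+v_t/(2T)\) and \(\xi_t=\xi_{t-1}+v_t/T\). Let \(g_t\) be
the result of a model call at \(q_t\).
\item Let \(z_t\) be the projection of \(z_{t-1}-g_t/T\) onto the unit ball.
\end{enumerate}
Put \(s_t=q_t-p_t=(v_t-z_{t-1})/(2T)\) and \(\bar q=T^{-1}\sum_tq_t\). All the points
\(p_t,q_t,\xi_t\) lie within distance one of \(x\).

\begin{proposition}[Decrease from an accurate sweep]
\label{prop:sweep}
Suppose that, for every \(t\),
\begin{equation}
  \norm{b_t-\nabla f(p_t)}\le25,\quad
  \norm{g_t-\nabla f(q_t)}\le25,\quad
  \norm{(H(p_t)-B)s_t}\le2T^2\norm{s_t}.
  \label{eq:accurate}
\end{equation}
Then \(f(\xi_T)\le f(x)-\norm{\nabla f(\bar q)}+153\).
\end{proposition}

\begin{proof}
Let \(\tilde g_t=b_t+Bs_t\) and fix \(\norm{u}\le1\). The optimality conditions in
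(S2) and (S4) give
\[
  \ip{\tilde g_t}{v_t-z_t}\le T\ip{v_t-z_{t-1}}{z_t-v_t},
  \qquad
  \ip{g_t}{z_t-u}\le T\ip{z_t-z_{t-1}}{u-z_t}.
\]
Add these inequalities and use \(2\ip ab=\norm{a+b}^2-\norm a^2-\norm b^2\) to get
\begin{align*}
  \ip{g_t}{v_t-u}
  &\le\frac T2\bigl(\norm{u-z_{t-1}}^2-\norm{u-z_t}^2\bigr)
   +\ip{g_t-\tilde g_t}{v_t-z_t}\\
  &\qquad-\frac T2\bigl(\norm{v_t-z_{t-1}}^2+\norm{v_t-z_t}^2\bigr).
\end{align*}
By \eqref{eq:accurate}, Taylor's theorem, and \(\norm{s_t}\le1\),
\[
  \norm{g_t-\tilde g_t}\le50+\tfrac12\norm{s_t}^2+2T^2\norm{s_t}
  \le50.5+T\norm{v_t-z_{t-1}} .
\]
Since \(\norm{v_t-z_t}\le2\), it follows that
\[
  \ip{g_t-\tilde g_t}{v_t-z_t}
  \le101+\frac T2\bigl(\norm{v_t-z_{t-1}}^2+\norm{v_t-z_t}^2\bigr).
\]
Replacing \(g_t\) by \(\nabla f(q_t)\) changes \(\ip{g_t}{v_t-u}\) by at most \(50\).
Averaging over \(t\) and telescoping therefore gives
\begin{equation}
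  \frac1T\sum_{t=1}^T\ip{\nabla f(q_t)}{v_t-u}\le151.5 .
  \label{eq:regret}
\end{equation}

The point \(q_t\) is the midpoint of \(\xi_{t-1}\) and \(\xi_t\). Expanding about it
yields
\[
  f(\xi_t)-f(\xi_{t-1})\le\frac1T\ip{\nabla f(q_t)}{v_t}+\frac1{24T^3}.
\]
Let \(\bar g=T^{-1}\sum_t\nabla f(q_t)\), and choose \(u\) in \eqref{eq:regret} with
\(\ip{\bar g}{u}=-\norm{\bar g}\). Summing over \(t\) gives
\(f(\xi_T)-f(x)\le-\norm{\bar g}+152\). Finally, the \(q_t\) lie on a path of length
at most one, so \(\norm{q_t-\bar q}\le1\). When \(\nabla f(q_t)\) is expanded about
\(\bar q\), the linear terms average to zero. Hence
\(\norm{\bar g-\nabla f(\bar q)}\le1/2\).
\end{proof}

\subsection{The algorithm}

Algorithm~\ref{alg:main} accepts a sweep on the evidence of one function value. It
examines the model only when the sweep gives neither decrease nor stationarity. That
examination, called the \emph{audit}, returns a level \(j\ge1\) and a vector
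\(w\notin U_{j-1}\).

\begin{algorithm}[ht]
\caption{Multilevel trust-region method for the scaled problem}
\label{alg:main}
\begin{algorithmic}[1]
\State Set \(x=0\), \(U_0=\dots=U_{J-1}=\{0\}\), and \(y_j=c_j=0\) for all \(j\).
Compute all \(B_j\) and \(\gamma_j\).
\Loop
  \State Compute \(R_j\), \(\tau_j\), and \(T\) from \eqref{eq:radii} and \eqref{eq:T}.
  \State For each \(j\) with \(\norm{x-y_j}>R_j\), set \(y_j=x\) and recompute
  \(B_j\).\label{line:hess}
  \State Form \(B\) and perform a sweep of length \(T\) from \(x\).
  \If{\(f(\xi_T)\le f(x)-1\)}
    \State Set \(x=\xi_T\). The iteration is \emph{successful}.
  \ElsIf{\(\norm{G(\bar q)}\le155\)}
    \State \Return \(\bar q\).
  \Else
    \State Run the audit of Section~\ref{subsec:audit} to obtain \((j,w)\).
    \State For \(l=j-1,\dots,J-1\), replace \(U_l\) by \(U_l+\R w\) and extend \(B_l\).
    \State For every level \(l\), set \(c_l=x\) and recompute
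    \(\gamma_l\).\label{line:reset}
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Each level keeps its own orthonormal basis of \(U_l\). If \(U_l\) grows, one vector is
appended to this basis. To extend \(B_l\), we compute the new row and column at the
unchanged anchor \(y_l\). This takes \(\cO(n)\) evaluations and preserves the error
bound \(\zeta\). By line~\ref{line:hess}, every point \(p\) at which the current sweep
calls the model satisfies
\begin{equation}
  \norm{p-y_j}\le R_j+1,\qquad j=0,\dots,J .
  \label{eq:anchor}
\end{equation}

\section{Subspaces from Rejected Steps}
\label{sec:subspaces}

The radii are chosen as if every vector of \(\cE\) were within distance \(8^{-j}\) of
\(U_{j-1}\). The subspaces need not have this property, and the analysis does not
assume it. We show that whenever the audit is needed, it finds a vector that violates
the property, and that there are few such vectors.

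\subsection{Balanced sampling radii}

Let \(N_j\) be the least power of two with \(N_j\ge\max\{n_j,1\}\), and let
\(N_{-1}=0\). Thus \(N_j\le2n_j+1\) and \(N_j\le N_J=2^J\). For
\(m\in\{-1,\dots,J\}\), define
\begin{equation}
  P_m=\sum_{j=0}^m8^{-j/2}N_j,\qquad
  S_m=1+\sum_{j=m+1}^J2^{-j}N_j,\qquad
  \omega_m=N_m+(N_mP_m)^{2/3}+S_m^{3/2}.
  \label{eq:omega}
\end{equation}
Since the \(N_j\) are nondecreasing in \(j\), we have \(P_m\le2N_m\). The algorithm
takes the smallest \(m\) that minimizes \(\omega_m\). Writing \(P,S,\omega\) for the
corresponding values, it sets
\begin{equation}
  (\tau_j,R_j)=
  \begin{cases}
    \bigl(0,\ 8^{j/2}N_jP^{1/3}N_m^{-2/3}\bigr), & j\le m,\\[1mm]
    \bigl(2^jS^{-1/2},\ 2^jN_jS^{-1/2}\bigr), & j>m,
  \end{cases}
  \label{eq:radii}
\end{equation}
and
\begin{equation}
  \Lambda=\sum_{j=0}^J8^{-j}(R_j+1),\qquad T=\bigl\lceil\sqrt{1+2\Lambda}\,\bigr\rceil .
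  \label{eq:T}
\end{equation}
The gradient on \(U_m\) is thus resampled at every new point, while the other blocks
are extrapolated between samples. The three terms in the next bound will be the
amortized costs per sweep of the gradient on \(U_m\), the other gradient blocks, and
the Hessian blocks.

\begin{proposition}[Balance of sampling costs]
\label{prop:balance}
The parameters satisfy \(T=\cO(\omega^{1/4})\) and
\[
  N_mT+\sum_{j>m}\frac{N_j}{\tau_j}+\sum_{j=0}^J\frac{N_j^2}{R_j}=\cO(\omega).
\]
\end{proposition}

\begin{proof}
Substituting \eqref{eq:radii} gives
\[
  \sum_{j\le m}\frac{N_j^2}{R_j}=(N_mP)^{2/3},
  \qquad
  \sum_{j>m}\frac{N_j^2}{R_j}=\sum_{j>m}\frac{N_j}{\tau_j}\le S^{3/2}.
\]
Let \(\Lambda_1\) and \(\Lambda_2\) be the sums of \(8^{-j}R_j\) over \(j\le m\) and
\(j>m\), respectively. Then \(T=\cO(1+\Lambda_1^{1/2}+\Lambda_2^{1/2})\).

If \(m=-1\), then \(\Lambda_1=0\). Otherwise \(\Lambda_1=P^{4/3}N_m^{-2/3}\). Hence
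\(N_m\Lambda_1^{1/2}=(N_mP)^{2/3}\le\omega\), and \(P\le2N_m\) gives
\(\Lambda_1\le2(N_mP)^{1/3}\le2\omega^{1/2}\).

If \(m=J\), then \(\Lambda_2=0\). Otherwise
\[
  \Lambda_2=S^{-1/2}\sum_{j>m}4^{-j}N_j\le2^{-m-1}S^{1/2}\le\omega^{1/3}.
\]
Moreover \(2^{-m-1}N_m\le2^{-m-1}N_{m+1}\le S\), so
\(N_m\Lambda_2^{1/2}\le N_m(1+\Lambda_2)\le N_m+S^{3/2}\le\omega\). Both claims follow,
since \(\omega\ge1\).
\end{proof}

\subsection{Probes and witnesses}

Fix a model call of the current sweep, made at a point \(p\). In this subsection and
the next, \(c_i\) and \(\gamma_i\) denote the data with which that call formed
\(\widehat g(p)\). A \emph{probe} is a vector of one of the following two kinds.

\begin{enumerate}[label=\textbf{(P\arabic*)}]
\item For \(\norm u,\norm v\le1\), the \emph{curvature probes} of \((p,u,v)\) at level
\(j\in\{1,\dots,J\}\) are
\[
  \frac{Y(p;u')-Y(y_j;u')}{R_j+1},\qquad u'\in\{\Pi_ju,\ \Pi_{j-1}v\}.
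\]
\item For \(i>m\), put \(u_i=(p-c_i)/\tau_i\), so that \(\norm{u_i}\le1\). If also
\(i\ge1\), the \emph{remainder probe} at level \(i\) is
\[
  \frac{G(p)-G(c_i)-\tau_iY(p;u_i)}{\tau_i^2}.
\]
\end{enumerate}
For a probe \(w\), let \(w^*\) be the same expression with exact derivatives in place
of \(G\) and \(Y\). Then
\begin{equation}
  w^*\in\cE,\qquad\norm{w-w^*}\le8^{-J}/4 .
  \label{eq:probe}
\end{equation}
The inclusion follows from Lemma~\ref{lem:range} and \eqref{eq:anchor}. The error is at
most \(2\zeta\) in (P1). In (P2) we have \(\tau_i^{-2}\le S\le3\cdot2^J\), so the error
is at most \(3S\zeta\le0.09\cdot8^{-J}\).

A probe \(w\) at level \(j\) is a \emph{witness} if
\(\norm{(I-\Pi_{j-1})w}>8^{-j}\). If it is not a witness, then \eqref{eq:probe} gives
\begin{equation}
  \norm{Q_jw^*}\le\norm{(I-\Pi_{j-1})w^*}\le2\cdot8^{-j}.
  \label{eq:nonwitness}
\end{equation}
For \(j=0\), inequality \eqref{eq:nonwitness} holds for every \(w^*\in\cE\) because
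\(\norm A\le1\). Level \(0\) therefore needs no probes.

\begin{lemma}[Hessian accuracy without witnesses]
\label{lem:hess}
Let \(\norm u,\norm v\le1\), and let \(v\perp U_{i-1}\) for some
\(i\in\{0,\dots,J\}\). If no curvature probe of \((p,u,v)\) is a witness, then
\[
  |\ip{v}{(H(p)-B)u}|\le4\sum_{j=i}^J8^{-j}(R_j+1)+2(J+1)\zeta .
\]
\end{lemma}

\begin{proof}
Put \(E_j=H(p)-H(y_j)\). By \eqref{eq:model},
\(H(p)-B=\sum_j\cL_j(E_j)+Z\) with \(\norm Z\le2(J+1)\zeta\). By \eqref{eq:Lj},
\[
  \ip{v}{\cL_j(E_j)u}=\ip{v}{Q_jE_j\Pi_ju}+\ip{u}{Q_jE_j\Pi_{j-1}v}.
\]
For \(j<i\), both terms vanish because \(Q_jv=\Pi_{j-1}v=0\). For \(j\ge i\), each is
at most \(2\cdot8^{-j}(R_j+1)\) in absolute value, by \eqref{eq:nonwitness}.
\end{proof}

\subsection{Auditing a rejected sweep}
\label{subsec:audit}

The audit locates one inaccurate prediction and computes the probes associated with it.

\begin{enumerate}[label=\textbf{(A\arabic*)}]
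\item For each \(t\) with \(s_t\ne0\), put \(u=s_t/\norm{s_t}\) and compute
\(e=Y(p_t;u)-Bu\). If \(\norm e>2T^2-1\) for some \(t\), take the first such \(t\), set
\(v=e/\norm e\), and compute the curvature probes of \((p_t,u,v)\).
\item If there is no such \(t\), compute \(e=G(p)-\widehat g(p)\) for each of the
\(2T\) model calls. If \(\norm e>24\) for some call, take the first such call and set
\(v=e/\norm e\). Compute its remainder probes and, for every \(i>m\), the curvature
probes of \((p,u_i,Q_iv)\).
\item Return a witness among the computed probes, together with its level.
\end{enumerate}

\begin{proposition}[Output of the audit]
\label{prop:audit}
Whenever Algorithm~\ref{alg:main} runs the audit, one of the computed probes is a
witness. The audit uses \(\cO(nT+nJ^2)\) evaluations.
\end{proposition}

\begin{proof}
There are \(\cO(T)\) tests and \(\cO(J^2)\) probes, each costing \(\cO(n)\)
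evaluations.

Suppose that no threshold in (A1) or (A2) is exceeded. Since \(\zeta<1\), condition
\eqref{eq:accurate} holds. The sweep was not successful, so
Proposition~\ref{prop:sweep} gives \(\norm{\nabla f(\bar q)}<154\). The algorithm would
then have returned \(\bar q\). Hence some threshold is exceeded. Assume, for a
contradiction, that no computed probe is a witness.

In case (A1), \(\ip{v}{(H(p_t)-B)u}>2T^2-1-\zeta\ge4\Lambda+1-\zeta\) by \eqref{eq:T}.
Lemma~\ref{lem:hess} with \(i=0\) bounds the same quantity by
\(4\Lambda+2(J+1)\zeta\). This is impossible because \((2J+3)\zeta<1\).

In case (A2), \(\ip{v}{\nabla f(p)-\widehat g(p)}>24-\zeta>23\). Since \(c_i=p\) for
\(i\le m\),
\begin{align*}
  \nabla f(p)-\widehat g(p)
  &=\sum_{i=0}^J\bigl(Q_i\nabla f(c_i)-\gamma_i\bigr)
   +\sum_{i>m}Q_i\bigl[\nabla f(p)-\nabla f(c_i)-H(p)(p-c_i)\bigr]\\
  &\qquad+\sum_{i>m}\tau_iQ_i(H(p)-B)u_i .
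\end{align*}
The first sum has norm at most \((J+1)\zeta\le0.01\). By \eqref{eq:nonwitness}, the
second has norm at most \(\sum_{i>m}2\cdot8^{-i}\tau_i^2\le4/S\le4\). For the third,
apply Lemma~\ref{lem:hess} to each triple \((p,u_i,Q_iv)\), and use
\(\sum_{m<i\le j}\tau_i\le2\tau_j\le2^{j+1}\). Its inner product with \(v\) is at most
\[
  8\sum_{j>m}8^{-j}\tau_j(R_j+1)+2^{J+2}(J+1)\zeta
  \le8\sum_{j>m}\Bigl(\frac{2^{-j}N_j}{S}+4^{-j}\Bigr)+0.04
  \le\frac{56}{3}+0.04 .
\]
The three bounds add up to less than \(23\), a contradiction.
\end{proof}

\subsection{Dimensions of the learned subspaces}

The witnesses at one level are well separated, yet all lie near \(\cE\). Comparing
volumes limits their number. Define \(\phi(t)=\log^2(64t)\) for \(t>1/32\), and
\(\phi(t)=0\) for \(0\le t\le1/32\).

\begin{theorem}[Dimension bound]
\label{thm:dim}
At every iteration of Algorithm~\ref{alg:main},
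\[
  n_j\le\sum_{i=1}^n\phi(8^j\sigma_i),\qquad j=0,\dots,J-1 .
\]
\end{theorem}

\begin{proof}
Fix a level \(l\ge1\) and put \(a=8^{-l}\). Let \(w_1,\dots,w_k\) be the witnesses
returned so far at this level, in order, and suppose \(k\ge1\). When \(w_s\) was
returned, its predecessors belonged to \(U_{l-1}\). Its distance from their span
therefore exceeds \(a\). Thus \(k\le n\), and the parallelepiped spanned by
\(w_1,\dots,w_k\) has \(k\)-dimensional volume greater than \(a^k\).

By \eqref{eq:probe}, each \(w_s\) is the image of a vector of norm at most \(\sqrt2\)
under the \(n\times2n\) matrix \([\,A^\top\ \ (a/4)I\,]\). The singular values of this
matrix are \((\sigma_i^2+a^2/16)^{1/2}\). A linear map multiplies \(k\)-dimensional
volume by at most the product of its \(k\) largest singular values. With Hadamard's
inequality, this gives
\[
  a^k<\prod_{i=1}^k\sqrt2\Bigl(\sigma_i^2+\frac{a^2}{16}\Bigr)^{1/2}
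  \le\Bigl(\frac a2\Bigr)^k\prod_{i=1}^k\max\Bigl\{\frac{4\sigma_i}{a},1\Bigr\}.
\]
Taking logarithms, we get \(k\le\sum_{i=1}^n\log^+(4\cdot8^l\sigma_i)\), which is also
true for \(k=0\).

The space \(U_j\) is spanned by the witnesses returned at levels \(1,\dots,j+1\), so we
sum this bound over these levels. Put \(y=\log(32\cdot8^j\sigma_i)\). The index \(i\)
contributes at most \(\sum_{s\ge0}\max\{y-3s,0\}\). This is zero if \(y\le0\), and is
at most \((1+y)^2=\phi(8^j\sigma_i)\) otherwise.
\end{proof}

\begin{corollary}[Sampling cost in terms of the metric]
\label{cor:omega}
At every iteration, \(\omega=\cO(W)\).
\end{corollary}

\begin{proof}
Let \(\alpha\in\{1/3,1/2\}\) and \(\sigma\ge0\). For each integer \(s\ge0\), at most
one of the numbers \(8^j\sigma\) lies in \((8^s/32,8^{s+1}/32]\). On that interval,
\(t^{-\alpha}\phi(t)\le32^\alpha8^{-\alpha s}(3s+4)^2\). Summing over \(s\) gives
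\begin{equation}
  \sum_{j\ge0}8^{-\alpha j}\phi(8^j\sigma)=\cO(\sigma^\alpha).
  \label{eq:phisum}
\end{equation}
Since \(N_j\le2n_j+1\) and \(8^{-\alpha J}N_J\le1\), Theorem~\ref{thm:dim} now yields
\(\sum_{j=0}^J8^{-\alpha j}N_j=\cO(D_\alpha)\). We bound \(\omega=\min_m\omega_m\) by
trying three values of \(m\).

For \(m=-1\), we have \(\omega_{-1}=S_{-1}^{3/2}=\cO(W_1)\).

For \(m=J\), we have \(\omega_J=\cO(n+W_2)\). If \(D_{1/2}\ge\sqrt n\), then
\(n\le W_2\). If \(D_{1/2}<\sqrt n\), then H\"older's inequality
\(D_{1/3}\le(n+1)^{1/3}D_{1/2}^{2/3}\) gives
\(W_1\le\sqrt{2n}\,D_{1/2}\le\sqrt2\,W_2\). In both cases \(\omega=\cO(W_2)\).

Finally, fix \(1\le k\le n\) and put \(\theta=1+\sum_{i>k}\sigma_i^{1/3}\). Take the
least \(m\ge-1\) with \(2^{-m-1}\le\theta/k\). Then \(m<J\), because \(2^{-J}\le1/n\).
In Theorem~\ref{thm:dim}, bound each term with \(i\le k\) by \((3J+6)^2\), and use
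\eqref{eq:phisum} with \(\alpha=1/3\) for the others. This gives
\[
  S_m=\cO(2^{-m-1}kJ^2+\theta)=\cO(J^2\theta).
\]
If \(m\ge0\), then \(2^m\theta<k\), and the same estimates give
\(N_m=\cO(kJ^2+2^m\theta)=\cO(kJ^2)\). This bound is trivial for \(m=-1\). As
\(P_m\le2N_m\), we obtain \(\omega_m=\cO(J^3(k^{4/3}+\theta^{3/2}))\). Minimizing over
\(k\) shows that \(\omega=\cO(W_3)\).
\end{proof}

\section{Convergence under the Metric Lipschitz Condition}
\label{sec:complexity}

The decrease in \(f\) limits the successful iterations, and the growth of the subspaces
limits the others. It remains to charge each resampling to the distance traveled since
the previous one. The results of this section are stated for the original, unscaled
objective.

\subsection{Evaluation complexity}

\begin{theorem}[Metric-dependent evaluation complexity]
\label{thm:main}
Let Assumption~\ref{asmp:main} hold, let \(\varepsilon>0\), and define \(K\) and \(W\)
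by \eqref{eq:K} and \eqref{eq:W}. Given \(x_0\), \(L\), and \(\varepsilon\),
Algorithm~\ref{alg:main} terminates, and \(\widehat x=x_0+r\bar q\) satisfies
\(\norm{\nabla f(\widehat x)}\le\varepsilon\). The number of function evaluations is
\[
  \cO\bigl(WK+n^2W^{1/4}\log n+n^2\log^3n\bigr).
\]
The algorithm does not use \(A\), so the bound holds simultaneously for all matrices
\(A\) satisfying \eqref{eq:metric-lip}.
\end{theorem}

\begin{proof}
We work with the scaled problem. By \eqref{eq:gap}, there are at most \(160^{3/2}K\)
successful iterations. By Proposition~\ref{prop:audit}, each audit increases
\(n_0+\dots+n_{J-1}\), so there are at most \(nJ\) audits. The algorithm therefore
stops after \(\cO(K+nJ)\) iterations. The scaled gradient at \(\bar q\) has norm at
most \(155+\zeta\le160\), which is the stationarity claim. We count evaluations in
three groups, using Proposition~\ref{prop:balance} and Corollary~\ref{cor:omega}
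throughout.

\emph{Hessian blocks.} Call a maximal sequence of consecutive iterations with the same
\((N_0,\dots,N_J)\) a \emph{stage}. Each \(N_j\) with \(j<J\) doubles at most \(J\)
times, so there are at most \(J^2+1\) stages. The radii are constant in a stage. Only
successful iterations move \(x\), each by at most one. In a stage with \(\nu\)
successful iterations, line~\ref{line:hess} thus recomputes \(B_j\) at most
\(1+\nu/R_j\) times. The cost in that stage is
\[
  \cO\Bigl(\sum_{j=0}^JN_j^2\bigl(1+\nu/R_j\bigr)\Bigr)=\cO(n^2J+\nu W).
\]
The total over all stages is \(\cO(n^2J^3+WK)\).

\emph{Model calls.} Cut the sequence of iterations after each execution of
line~\ref{line:reset}, and consider one piece, consisting of \(\nu\) iterations. Its
sweeps use the same subspaces and radii. All gradient anchors start at the initial
point of its first sweep, and every sweep but the last is successful. Within a sweep,
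consecutive points of
\[
  x=p_1,\ q_1,\ p_2,\ q_2,\ \dots,\ p_T,\ q_T,\ \xi_T
\]
are at most \(1/T\) apart. The call points of the piece therefore lie, in order, on a
path of length at most \(2\nu\). A level \(j>m\) is resampled at most \(2\nu/\tau_j\)
times, with at most \(2N_j\) evaluations each time. The levels \(j\le m\) together use
at most \(2N_m\) evaluations in each of the \(2T\nu\) calls. The piece costs at most
\[
  4\nu\Bigl(N_mT+\sum_{j>m}N_j/\tau_j\Bigr)=\cO(\nu W),
\]
and all pieces together cost \(\cO(W(K+nJ))\).

\emph{Remaining evaluations.} Initialization costs \(\cO(n^2)\), and each acceptance
test costs one evaluation. There are at most \(nJ+1\) unsuccessful iterations. In each,
the stopping test, the audit, the extensions, and line~\ref{line:reset} cost
\(\cO(nT+nJ^2)=\cO(nW^{1/4}+nJ^2)\).

The three groups add up to \(\cO(WK+nJW+n^2JW^{1/4}+n^2J^3)\). Since
\(W\le W_2\le(n(n+1))^{2/3}\), we have \(W=\cO(nW^{1/4})\). The second term is
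therefore absorbed by the third.
\end{proof}

\begin{corollary}[Decaying singular values]
\label{cor:decay}
The bounds in Table~\ref{tab:profiles} hold. In particular, if
\(\sum_i\sigma_i^{1/3}\) is bounded by a constant, then
\[
  \cO\bigl(L^{1/2}(f(x_0)-f_\star)\,\varepsilon^{-3/2}+n^2\log^3n\bigr)
\]
evaluations suffice, where the implied factor depends only on that constant.
\end{corollary}

\begin{proof}
The first row follows from \(W_2\le(n(n+1))^{2/3}\). Let \(\sigma_i\le i^{-\beta}\).
For \(\beta\le1\), use \(D_{1/2}=\cO(n^{1-\beta/2})\) in \(W_2\). For \(1\le\beta<3\),
use \(D_{1/3}=\cO(n^{1-\beta/3})\) in \(W_1\). For \(\beta>3\), the sum \(D_{1/3}\) is
bounded. The last row follows from \(W_1\) and \(W_3\). A bounded \(D_{1/3}\) gives a
bounded \(W\), which proves the final claim.
\end{proof}

\subsection{Short runs and unknown constants}

For small \(K\), the cost of learning the subspaces can exceed \eqref{eq:known}. A
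second copy of the method, which does no learning, removes this exception.

\begin{corollary}[No loss against the isotropic bound]
\label{cor:both}
Under Assumption~\ref{asmp:main}, there is a deterministic method, with the same inputs,
whose evaluation count satisfies both \eqref{eq:known} and \eqref{eq:main}.
\end{corollary}

\begin{proof}
Consider Algorithm~\ref{alg:main} with the single level \(U_0=\R^n\). That is, take
\(J=0\), \(\zeta=1/100\), \(m=0\), and \(N_0\in[n,2n)\) a power of two. Then
\(\tau_0=0\), \(R_0=N_0^{2/3}\), and \(T=\cO(n^{1/3})\). Lemma~\ref{lem:hess} and the
proof of Proposition~\ref{prop:audit} still apply, but now there are no probes. Hence
the audit is never run. The count in Theorem~\ref{thm:main}, with one stage and one
piece, gives \(\cO(n^2+n^{4/3}K)\). Alternate evaluations between this copy and the
multilevel method, and stop when either returns.
\end{proof}

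A sharp value of \(L\) is not needed either. A crude upper bound suffices to set the
difference step, and it does not enter the count.

\begin{corollary}[Adaptive choice of the Lipschitz constant]
\label{cor:adaptive}
Let Assumption~\ref{asmp:main} hold. Suppose that the method is given only an upper
bound \(\bar L\ge\norm A\) and a guess \(0<L_0\le\bar L\). Define \(K\), \(W_1\), and
\(W_2\) with \(L=\max\{L_0,\norm A\}\). Then an \(\varepsilon\)-stationary point can be
found with
\[
  \cO\bigl(\min\{W_1,W_2\}K+n^{7/3}\log n\,\log(2L/L_0)\bigr)
\]
evaluations.
\end{corollary}

\begin{proof}
Run the algorithm with a trial constant \(\widehat L\), initially \(L_0\), and multiply
\(h\) by \(\min\{1,\widehat L/\bar L\}\). If an audit finds no witness, double
\(\widehat L\) and restart from the current iterate. By Proposition~\ref{prop:audit},
this cannot happen once \(\widehat L\ge\norm A\). Thus \(\widehat L\le2L\) throughout,
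and there are \(\cO(\log(2L/L_0))\) runs.

The smaller step keeps all difference errors below \(\zeta\) in every run, so the
stopping test and \eqref{eq:probe} remain valid. Theorem~\ref{thm:dim}, the bounds by
\(W_1\) and \(W_2\) in Corollary~\ref{cor:omega}, and the evaluation count do not
otherwise require \(\sigma_1\le1\). Also \(\omega\le\omega_J=\cO(n^{4/3})\) directly
from \eqref{eq:omega}. A run with \(\nu\) successful iterations therefore costs
\(\cO(\nu\min\{\widehat W_1,\widehat W_2\}+n^{7/3}\log n)\), where the hats indicate
normalization by \(\widehat L\). It lowers \(f\) by at least
\(\nu\varepsilon_0^{3/2}\widehat L^{-1/2}\). With \(\ell_i=L\sigma_i\),
\[
  \widehat L^{1/2}\widehat W_1=\Bigl(\widehat L^{1/3}+\sum_i\ell_i^{1/3}\Bigr)^{3/2},
  \qquad
  \widehat L^{1/2}\widehat W_2
  =n^{2/3}\widehat L^{1/6}\Bigl(\widehat L^{1/2}+\sum_i\ell_i^{1/2}\Bigr)^{2/3}.
\]
For \(\widehat L\le2L\), these are \(\cO(L^{1/2}W_1)\) and \(\cO(L^{1/2}W_2)\). The
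decreases of all runs add up to at most \(f(x_0)-f_\star\), which gives the result.
\end{proof}

\begin{remark}[Comparison with the MATRO theorem]
The constant in \cite[Theorem~4.8]{MATRO} depends on a Hessian bound, on the model
accuracy constants, and on the bounds for the metrics \(M_k\). The constant in
Theorem~\ref{thm:main} is absolute. Stationarity in \cite{MATRO} is measured by
\(\norm{M_k^{-1/2}\nabla f}\), which is equivalent to \(\norm{\nabla f}\) under the
uniform metric bounds assumed there. Assumption~\ref{asmp:main} was stated globally for
convenience. The proofs use it only on an open convex set that contains all points
generated or sampled by the method.
\end{remark}

\section{Conclusion}

The number of function values needed to reach a stationary point can be bounded through
the singular values of any metric in which the Hessian is Lipschitz, without knowledge
of that metric. The resulting coefficient of \(\varepsilon^{-3/2}\) is always
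\(\cO(n^{4/3})\). It is smaller by a power of \(n\) under any polynomial decay, and it
is independent of \(n\) when the cube roots of the normalized singular values have a
bounded sum.

These bounds concern a new algorithm and do not sharpen the analysis of MATRO itself.
We prove no matching lower bound and report no numerical tests. It remains open whether
the exponents in Table~\ref{tab:profiles} are optimal, whether the additive term in
\eqref{eq:main} can be reduced to \(\cO(n^2)\), and how the method should handle noisy
values or a metric that varies with position.

\end{document}
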